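# How Much Disorder Makes Compositional Data Learnable: A Threshold in the Random Hierarchy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Hierarchy Model can be learned from polynomially many examples because its random composition rules correlate the inputs with the label. If the rules are Latin squares, these correlations disappear and the curse of dimensionality returns. We locate the boundary between the two behaviors. Starting from a $v\times v$ Latin square at each of $L$ levels, we swap $k$ random pairs of entries, and we prove that learning by statistical queries has a sharp threshold at $k=v/8$. Above the threshold, which involves a vanishing fraction of the entries, the cost is at most $v^{(2+o(1))L}$, and we determine its exponent for every $k$. Below it, in deep hierarchies, all low-order correlations are exactly zero and the cost exceeds every power of $v^L$. For $k=v^{1-\delta}$ the cost is a stretched exponential of the input dimension $d$, with an exponent given by an optimization problem on trees. One swap per level already lowers the effective dimension from $d$ to $d^{\log_2\varphi+o(1)}$, where $\varphi$ is the golden ratio.

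---

A hierarchical task need not be easy to learn. Parity is a composition of two-bit functions along a tree, yet no proper subset of its inputs says anything about the output. Some further property must distinguish the hierarchies that are learnable in practice.

Cagnetta, Petrini, Tomasini, Favero and Wyart [1] studied this property in the Random Hierarchy Model (RHM). With $n_c$ classes, $L$ levels and $m$ synonyms per feature, they found that deep networks need about $n_cm^L$ examples, the number at which correlations between an input patch and the label rise above sampling noise. As a control, they trained the same networks on rules built to have no such correlations, and the networks failed. In that experiment each rule is a Latin square, whereas in the RHM it is a uniformly shuffled table.

We ask how much shuffling it takes to get from one to the other (Sec. I). Comparing the mean-square signal with the noise, as in Ref. [1], suggests that any amount will do: even one swap per level would give a cost of roughly $m^{3L}$. We prove that this prediction holds above a critical number of swaps and fails below it, and we compute the behavior that replaces it (Sec. II). The reason is that correlations are integer counts, which have to percolate through the hierarchy (Sec. III). All proofs are in the appendices.

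### Relationship to earlier work

Learning a hierarchy from local correlations goes back to Mossel [2] and to Malach and Shalev-Shwartz [3]. Ren, Dandi, Krzakala and Lee [4] proved that layerwise gradient descent learns the RHM from $m^{(1+o(1))L}$ examples, provided that non-synonymous patches give distinct distributions of the label. This condition fails near our threshold, on both sides of it. The depth-independent method of Korchinski, Favero and Wyart [5] uses correlations among the inputs, which are independent in our setting.

On the negative side, Li and Mossel [6] bound the noise stability of hierarchical functions. For noiseless labels, their bound on gradient descent is superpolynomial when all gates are Boolean and exactly uncorrelated, and polynomial otherwise. Our superpolynomial bounds hold even though every level carries correlations, and they cover learners that know the tree and share weights. Koehler and Mossel [7] showed that a broadcast channel which forgets its input in finitely many steps forces polynomial degree $d^{\Omega(1)}$. We use the same doubling argument, after finding when exact forgetting occurs in a random ensemble.

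Smoothed analysis usually makes parity-like targets learnable by perturbing the input distribution [8]. Here the inputs stay uniform and the rules are perturbed. Random transpositions were used for the opposite purpose, to build hard automata, in Ref. [9]. We know of no earlier study of the interpolation considered here.

## I. From Latin Squares to the Random Hierarchy Model

We adopt the parameters of the control experiment of Ref. [1]: branching factor $s=2$ and $m=n_c=v$, with $v$ the vocabulary size. The input $x$ is uniform on $[v]^d$, where $d=2^L$, and its entries are the level-1 features. A rule $g_\ell:[v]^2\to[v]$ maps each pair of sibling features at level $\ell$ to their parent. The feature at level $L+1$ is the label $F(x)$. Each rule is a $v\times v$ table in which every symbol occurs $v$ times, so the features at any one level are independent and uniform. Pairs with the same parent are *synonyms*.

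The $L$ rules are generated independently, in two steps.

1. Draw a Latin square from any law that is invariant under separate relabelings of rows, columns and symbols. Examples are the uniform law and a randomly relabeled addition table.
2. Repeat $k$ times: choose two cells independently and uniformly, and swap their entries.

The case $k=0$ is the uncorrelated model, and the limit $k=\infty$ is the RHM. It is convenient to measure the disorder by

$$\rho=v\left[1-(1-4/v^2)^k\right],\tag{1}$$

which is asymptotic to $4k/v$ for $k\ll v^2$ and equals $v$ for the RHM.

The *correlation order* $D$ of an instance is the size of the smallest set $S$ of input positions such that $x_S$ is not independent of the label. Thus $D-1$ is the order of correlation immunity of $F$ [10]. For $k=0$, $D=d$.

All asymptotic statements refer to the limit

$$v\to\infty,\qquad L\to\infty,\qquad \ln L=o(\ln v),\tag{2}$$

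and "w.h.p." means with probability tending to one over the rules. The positive constants $c,C$ may change from line to line and may depend on fixed parameters such as $\varepsilon$.

## II. Sample Complexity Between Order and Disorder

> **Q:** *How many swaps per level are needed to lift the curse of dimensionality?*

To obtain bounds in both directions we use statistical queries [11]. The learner adaptively chooses $q\ge1$ functions $\psi(x,\alpha)\in[-1,1]$ and receives each mean $\mathbb E_x\psi(x,F(x))$ up to an error $\tau\le1$. This covers gradient descent on any architecture, when gradients are bounded and known to precision $\tau$. The *cost* is $q/\tau^2$, the order of the number of examples used if every query is answered with a fresh batch.

The learner knows the tree and the law of the rules. It succeeds if, for all admissible answers, its test error is at most $1/2$. Let $P_{\rm SQ}$ be the infimum of the costs of learners that succeed with probability at least $1/2$. Our upper bounds give more: w.h.p. the learner recovers $F$ exactly, and it can be run on a training set whose size obeys the same bound.

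*a. The curse ends at $k=v/8$.* Fix $\varepsilon>0$. If $k\ge(1/8+\varepsilon)v$, then

$$D=1\ \text{ w.h.p.},\qquad P_{\rm SQ}=\left(v^2/\rho\right)^{(1+o(1))L}.\tag{3}$$

The cost runs from $m^{(2+o(1))L}$ just above the threshold to $m^{(1+o(1))L}$ at $k=\infty$, which is the exponent found in Ref. [1]. If instead $k\le(1/8-\varepsilon)v$, then

$$D\ge \tfrac12\, d^{\,c/\ln v}\ \text{ w.h.p.},\qquad P_{\rm SQ}\ge \exp(v^c)\ \text{ when } L\ge\ln^2v.\tag{4}$$

By Eq. (2), this exceeds every fixed power of $m^L$.

*b. The correlation order is the effective dimension.* For any $k$, suppose that $D_-\le D\le D_+$ w.h.p., with $D_\pm$ deterministic. Then

$$\tfrac18\min\{D_-,v^{1/3}\}-2\ \le\ \log_v P_{\rm SQ}\ \le\ C L D_+ .\tag{5}$$

Some cap on the left is unavoidable, because the at most $v^{Lv^2}$ instances can be tested one at a time. The cap disappears if the symbols at each input position undergo their own unknown random relabeling. The cost of this scrambled task is at least

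$$\tfrac14(v-1)^{D_--1}-16.\tag{6}$$

Scrambling only permutes the one-hot coordinates, so it makes no difference to a fully-connected network with i.i.d. first-layer weights.

*c. Fewer swaps give stretched exponentials.* Fix $\delta\in(0,1]$ and a nonempty set $S$ of leaves of a binary tree of height $r$. Call a node *occupied* if its subtree meets $S$, and give each occupied node a *reach*

$$\omega=\begin{cases}1&\text{at a leaf},\\ \omega_1-\delta&\text{if it has one occupied child, of reach }\omega_1,\\ \min\{1,\omega_1+\omega_2\}&\text{if it has two, of reaches }\omega_1,\omega_2.\end{cases}\tag{7}$$

The set $S$ is *viable* if no reach is negative. Let $\beta_r(\delta)$ be the smallest size of a viable set. The limit $\gamma(\delta)=\lim_r r^{-1}\log_2\beta_r(\delta)$ exists, and it is nondecreasing and left-continuous in $\delta$. If $k=v^{1-\delta+o(1)}$ with $0<\delta<1$, then w.h.p.

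$$d^{\,\gamma(\delta)-o(1)}\le D\le d^{\,\gamma(\delta^+)+o(1)},\tag{8}$$

where $\gamma(\delta^+)$ is the right limit. The two exponents agree for all but countably many $\delta$. When they agree and $d\le v^{1/3}$, Eq. (5) gives

$$\log_vP_{\rm SQ}=d^{\,\gamma(\delta)+o(1)}.$$

For every integer $h\ge1$,

$$\gamma(1/h)=\log_2\lambda,\qquad\text{where }\lambda>1\text{ solves }\ \lambda^{-\lfloor h/2\rfloor}+\lambda^{-\lceil h/2\rceil}=\lambda.\tag{9}$$

For $h=1,2,3,4$ the values are $0.694\ldots$, $1/2$, $0.405\ldots$ and $1/3$. By monotonicity, $\gamma(\delta)\sim2\delta$ as $\delta\to0$.

*d. One swap changes the exponent.* For $k=1$, w.h.p.

$$D=d^{\,\log_2\varphi+o(1)},\qquad \varphi=(1+\sqrt5)/2.\tag{10}$$

For $d\le v^{1/3}$, moving two of the $v^2$ entries of each rule therefore reduces $\log_vP_{\rm SQ}$ from $d^{1+o(1)}$ to $d^{\,0.694\ldots+o(1)}$.

## III. Percolation Governs the Correlations

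This section introduces the objects used in the proofs and explains the results informally.

### A. Signal vs Integrality

Associate with a rule $g$ the integer matrices

$$A_1(\mu,a)=\#\{b:g(a,b)=\mu\}-1,\qquad A_2(\mu,b)=\#\{a:g(a,b)=\mu\}-1.$$

Their rows and columns sum to zero, and both vanish for a Latin square. Write $A_{\ell,i}$ for the matrices of $g_\ell$. An input position is a word $w\in\{1,2\}^L$ of left and right turns, and

$$\Pr\{F=\alpha\mid x_w=a\}=\frac1v+\frac{M_w(\alpha,a)}{v^L},\qquad M_w=A_{L,w_L}\cdots A_{1,w_1}.\tag{11}$$

Each factor multiplies the mean of $\|M_w\|_F^2$ by about $\rho$. Balancing this signal against sampling noise predicts the cost $(v^2/\rho)^L$ for all $k\ge1$.

However, $\sum_w\|M_w\|_F^2$ is an integer, with mean about $v(2\rho)^L$. For $2\rho<1$ it is therefore zero in a typical deep instance, and the mean comes from rare ones. The condition $2\rho=1$ is a percolation threshold. A swap involves two rows and two columns, and each of these four symbols was moved by about $2k/v$ swaps one level below. This gives a branching number $8k/v$. Above the threshold, the work lies in showing that the signed paths do not cancel (Appendix C).

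### B. Joining Short-Ranged Correlations

Let $\mathcal H\subset\mathbb R^v$ be the space of vectors with zero sum, and set

$$(u*u')(\mu)=\sum_{g(a,b)=\mu}u(a)u'(b).$$

Given a set $S$ of input positions, attach a subspace of $\mathcal H$ to each occupied node, using the rule of the corresponding level:

$$W=\begin{cases}\mathcal H&\text{at a leaf},\\ A_iW_i&\text{if only child } i\text{ is occupied},\\ W_1*W_2:=\operatorname{span}\{u*u':u\in W_1,u'\in W_2\}&\text{if both are}.\end{cases}\tag{12}$$

Let $W_S$ be the subspace at the root. To condition on $x_S$, one places point masses on $S$ and uniform distributions elsewhere, and propagates them with $*$. Each point mass is the uniform distribution plus an element of $\mathcal H$, and these elements span $\mathcal H$. By multilinearity, $x_S$ is independent of the label exactly when $W_{S'}=0$ for all nonempty $S'\subseteq S$. Hence

$$D=\min\{|S|:W_S\ne0\}.\tag{13}$$

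With $v^{1-\delta}$ swaps, a node with one occupied child multiplies the dimension by about $v^{-\delta}$. A node with two multiplies the two dimensions, up to the ceiling $v$. Thus the reach in Eq. (7) plays the role of $\log_v\dim W$ (Appendix D).

### C. One Correlation Identifies All Synonyms

At least $v-4k$ level-2 symbols have both their row and their column of $g_2$ untouched by swaps. Given any one of them, in any position, the label is exactly uniform. For $(1/8+\varepsilon)v\le k\le v/5$, at least a fifth of the synonym classes are therefore indistinguishable by the single-patch statistics of Refs. [1,4]. Equation (3) holds nonetheless.

The learner compares two patches inside a common context of eight features. For some context, the next two rules send any two non-synonyms to symbols that a surviving correlation tells apart. Since the same rule acts at all positions of a level, one correlation suffices to learn the whole level (Appendix E). Conversely, when $D$ is large, independent instances are nearly orthogonal, and queries cannot distinguish them from noise (Appendix F).

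## IV. Conclusion

Very little of the randomness of the RHM is needed for learnability: moving a fraction slightly above $1/(4v)$ of the entries of each Latin square is enough. Below that fraction, the disorder-averaged signal no longer describes a typical deep instance. The correlation order then sets the cost, through a family of stretched exponentials that leads back to the full curse.

Our lower bounds concern statistical queries, and our upper bounds use counting rather than end-to-end gradient descent. We have not treated $s>2$, the critical window around $v/8$, or the possible jump points of $\gamma$. It would be interesting to know whether trained networks reach the threshold, since this requires them to identify synonyms that individually carry no signal.

## Appendix A: Methods

We write $K=\ln^2v$, $J$ for the all-ones matrix, and $\Pi=I-J/v$ for the projector onto $\mathcal H$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The vocabulary size $v$ is always taken large enough.

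*a. Matrix martingales.* We use the matrix Freedman inequality [12]. Let $X_t$ be $v\times v$ martingale increments with $\|X_t\|\le R$. Suppose that $\sum_t\mathbb E_{t-1}X_tX_t^\top$ and $\sum_t\mathbb E_{t-1}X_t^\top X_t$ have norm at most $\sigma^2$ almost surely. Then

$$\Pr\Big\{\big\|\textstyle\sum_tX_t\big\|\ge z\Big\}\le2v\exp\left(-\frac{z^2/2}{\sigma^2+Rz/3}\right).\tag{A1}$$

*b. Averages over relabelings.* The law of a rule is invariant under independent uniform relabelings of its rows, columns and symbols. We often fix a rule and average over such relabelings.

Permutations act by conjugation, $X\mapsto\sigma\cdot X$, on the symmetric matrices with zero row sums. This space is the orthogonal sum of

$$V_0=\mathbb R\Pi,\qquad V_1=\{\Pi\operatorname{diag}(h)\Pi:h\in\mathcal H\},\qquad V_2=\{\text{zero diagonal}\}.$$

These are the inequivalent, absolutely irreducible representations $(v)$, $(v-1,1)$ and $(v-2,2)$ [13]. Their dimensions are $N_0=1$, $N_1=v-1$ and $N_2=v(v-3)/2$. Write $X^{(j)}$ for the components of $X$. For any $h\in\mathbb R^v$,

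$$\|\Pi\operatorname{diag}(h)\Pi\|_F^2=(1-2/v)\|h\|^2+\big(\textstyle\sum_ah_a\big)^2/v^2.\tag{A2}$$

For a linear map $\mathcal B$ and a bilinear form $B$ with blocks $B_{jl}$, Schur orthogonality gives

$$\mathbb E\|\mathcal B(\sigma\cdot X)\|_F^2=\sum_j\frac{\|\mathcal B|_{V_j}\|_F^2}{N_j}\|X^{(j)}\|_F^2,\tag{A3}$$

$$\mathbb E\,B(\sigma\cdot X,\sigma'\cdot Y)^2=\sum_{j,l}\frac{\|B_{jl}\|_F^2}{N_jN_l}\|X^{(j)}\|_F^2\|Y^{(l)}\|_F^2.\tag{A4}$$

The term $j=l=0$ is the squared mean. In particular,

$$\mathbb E\langle Y,\sigma\cdot X\rangle=\frac{\operatorname{tr}X\operatorname{tr}Y}{v-1},\qquad \operatorname{Var}\langle Y,\sigma\cdot X\rangle\le\frac{\|Y\|_F^2\left(\|X^{(1)}\|_F^2+\|X^{(2)}\|_F^2\right)}{v-1}.\tag{A5}$$

*c. Correlated inputs.* A function on $[v]^n$ has the orthogonal (Efron–Stein) decomposition $f=\sum_Sf_S$, with $f_S\in\mathcal H^{\otimes S}$. Let $(y_j,y'_j)$ be i.i.d. pairs with uniform marginals and joint law $p$, and put $\Omega=vp-J/v$. Conditional expectation acts on $\mathcal H^{\otimes S}$ as $\Omega^{\otimes S}$. Therefore

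$$|\mathbb Ef(y)f'(y')|\le\sum_S\|\Omega\|^{|S|}\|f_S\|_{L^2}\|f'_S\|_{L^2}.\tag{A6}$$

## Appendix B: Statistics of a Perturbed Rule

Call a rule *regular* if

- (i) no symbol occurs more than $K$ times in a row or column;
- (ii) no two rows agree in more than $K$ columns;
- (iii) $\|A_i\|\le K\sqrt{1+\rho}$ for $i=1,2$.

We prove that a rule is regular with probability $1-O(v^{-10})$. We also prove that, for $A=A_i$, $k\ge1$ and fixed $\theta>0$,

$$\mathbb E\|A\|_F^2\le v\rho,\qquad\Pr\left\{\left|\|A\|_F^2-v\rho\right|>\theta v\rho\right\}\le\frac{CK}{v\rho},\tag{B1}$$

$$\mathbb E\sum_{\mu,a}A(\mu,a)^4\le v\rho+C\rho^2.\tag{B2}$$

The bounds are uniform in $k$, so they extend to $k=\infty$. Note that $v\rho\asymp\min\{k,v^2\}$. The two cases $i=1,2$ are symmetric, and we take $i=1$.

### 1. Repeated symbols

Let $Y$ count the occurrences of $\mu$ in row $a$. A swap can increase $Y$ only if one cell lies in row $a$ and the other carries $\mu$. This has probability at most $2/v^2$. The swap decreases $Y$ if one cell is among the $Y$ occurrences and the other has a different row and symbol. This has probability at least $2(Y/v^2)(1-2/v)\ge Y/v^2$.

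Alternatively, let $Y$ count the columns in which two given rows agree. An increase requires one cell to lie in these rows and the other to carry the symbol facing it, which has probability at most $4/v^2$. A decrease occurs if one cell is among the $2Y$ agreeing cells and the other lies outside both rows and has a different symbol. This has probability at least $Y/v^2$.

In both cases $Y$ starts at $0$ or $1$ and increases by at most $2$ per swap. Its next value $Y'$ therefore satisfies

$$\mathbb E[2^{Y'}\mid\text{past}]\le2^Y\left(1+\frac{12-Y/2}{v^2}\right)\le\left(1-\frac1{v^2}\right)2^Y+\frac C{v^2}.$$

Hence $\mathbb E2^Y\le C$ at all times. A union bound gives (i), (ii), and $\mathbb E\max_{\mu,a}A(\mu,a)^2\le CK$.

### 2. Operator norm

Suppose that the swapped cells have rows $a,a'$ and symbols $\mu,\mu'$. Then $A$ changes by

$$\xi=(e_{\mu'}-e_\mu)(e_a-e_{a'})^\top.\tag{B3}$$

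The pairs $(\mu,a)$ and $(\mu',a')$ are independent. Each has law $(A+J)/v^2$, with uniform marginals. Thus $\mathbb E[\xi\mid\text{past}]=-2A/v^2$, a known property of this chain [14]. The conditional means of $\xi\xi^\top$ and $\xi^\top\xi$ have norm at most $4/v$.

After $k$ swaps, $A$ is the sum of the centered increments with weights $(1-2/v^2)^t$, $0\le t<k$. Equation (A1), with $R=4$ and $\sigma^2=C\rho$, gives (iii).

### 3. Moments

A swap changes $\|A\|_F^2$ by $2\langle A,\xi\rangle+\|\xi\|_F^2$. The conditional mean of this change is

$$-\frac4{v^2}\|A\|_F^2+4\Pr\{a\ne a',\ \mu\ne\mu'\mid\text{past}\},$$

where the probability lies in $[1-2/v,1]$. The second moment of the change is at most $CK$, by the bound on the largest entry. Since $4\sum_{t<k}(1-4/v^2)^t=v\rho$, the final value of $\|A\|_F^2$ is a term in $[(v-2)\rho,v\rho]$ plus a centered martingale sum of variance at most $CKv\rho$. This proves Eq. (B1).

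Every entry $z$ of $A$ is an integer with $z\ge-1$, so $z^4=z^2$ unless $z\ge2$. Moreover, $z$ is at most its number of upward steps, which is dominated by a binomial variable with parameters $k$ and $2/v^2$. Using this for $k\le v^2$, and the exponential moment otherwise,

$$\mathbb E[z^4;z\ge2]\le C\min\{1,k/v^2\}^2\le C\rho^2/v^2.$$

Summing over the entries proves Eq. (B2).

## Appendix C: Extinction and Survival of Correlations

Define positive semidefinite matrices from the top down:

$$Q_{L+1}=\Pi,\qquad Q_\ell=\sum_{i=1,2}A_{\ell,i}^\top Q_{\ell+1}A_{\ell,i}.$$

Then $\operatorname{tr}Q_1=\sum_w\|M_w\|_F^2$.

### 1. Below the threshold

Let $k\le(1/8-\varepsilon)v$. By Eqs. (A5) and (B1), each step multiplies the expected trace by at most $2\rho v/(v-1)\le1-4\varepsilon$. Start the recursion from $\Pi$ at any level and run it for $h=\lceil\ln v/(2\varepsilon)\rceil$ steps. The resulting trace is a nonnegative integer with mean at most $1/v$.

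Since $L=o(v)$, w.h.p. all products over $h$ consecutive levels vanish. If $W_S\ne0$, every occupied node of height at least $h$ must then have at least two occupied descendants $h$ levels below it. Hence $D\ge2^{\lfloor L/h\rfloor}$, which is the first part of Eq. (4). For $L\ge\ln^2v$ this is at least $v^c$, and the second part follows from Eq. (5).

### 2. Above the threshold

Let $k\ge(1/8+\varepsilon)v$, so that $2\rho\ge1+\varepsilon$. We show that $Q_\ell$ remains spread out enough for its trace to concentrate at each step.

Condition on $Q=Q_{\ell+1}\neq0$, and write $Q'=Q_\ell$. Put

$$t=\operatorname{tr}Q,\qquad y_j=\|Q^{(j)}\|_F^2,\qquad R=\frac{y_1+v^{-1/2}y_2}{t^2},$$

with primes for the same quantities of $Q'$. Note that $y_0=t^2/(v-1)$. Fix $\theta\in(0,1/4)$ so small that

$$\max\left\{\frac1{1+\varepsilon},\frac{(1+\theta)^2}2\right\}<(1-2\theta)^2.\tag{C1}$$

Let $\mathcal E$ be the event that $g_\ell$ is regular and that both $\|A_i\|_F^2$ lie within $(1\pm\theta)v\rho$. This event is invariant under relabelings, and $\Pr(\mathcal E^c)\le CK/v$. On $\mathcal E$ we have $\|A_i\|^4\le\Gamma:=9K^4\rho^2$.

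*a. Growth of the trace.* We have $t'=\langle A_1A_1^\top+A_2A_2^\top,Q\rangle$. Fix a rule in $\mathcal E$ and average over relabelings of the symbols. By Eq. (A5), $t'$ has mean at least $(1-\theta)2\rho t$ and variance at most $4\Gamma(y_1+y_2)\le4\Gamma\sqrt v\,Rt^2$. Call the step *good* if $\mathcal E$ holds and $t'\ge(1-2\theta)2\rho t$. Chebyshev's inequality gives

$$\Pr\{\text{not good}\mid Q\}\le CK/v+CK^4\sqrt v\,R.\tag{C2}$$

*b. Contraction of the fluctuations.* Fix $i$ and write $A=A_i$. Let $\mathcal B_{jl}$ be the block from $V_l$ to $V_j$ of the map $X\mapsto A^\top XA$, and put $c_{jl}=\mathbb E[1_{\mathcal E}\|\mathcal B_{jl}\|_F^2]/N_l$. On $\mathcal E$ each block has squared operator norm at most $\Gamma$, and its rank is at most $\min\{N_j,N_l\}$. Thus

$$c_{jl}\le\Gamma\ \text{ for all }j,l,\qquad c_{12}\le3\Gamma/v.$$

On all symmetric matrices, the map has squared Frobenius norm $\frac12[\|A\|_F^4+\operatorname{tr}(A^\top A)^2]$. Hence

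$$c_{22}\le\frac{(1+\theta)^2v^2\rho^2+v\Gamma}{v(v-3)}=\left[(1+\theta)^2+o(1)\right]\rho^2.$$

The matrix element of the map between $\Pi\operatorname{diag}(h)\Pi$ and $\Pi\operatorname{diag}(h')\Pi$ is $\sum_{\mu,a}h_\mu A(\mu,a)^2h'_a$. By Eqs. (A2) and (B2),

$$c_{11}\le\frac{v\rho+C\rho^2}{(1-2/v)^2(v-1)}=\rho+o(\rho^2).$$

Relabeling the rows conjugates the first summand of $Q'$ and fixes the second. The cross terms in $y'_1$ and $y'_2$ therefore average to zero. Applying Eq. (A3) to each summand, we obtain

$$\frac{\mathbb E[1_{\mathcal E}(y'_1+v^{-1/2}y'_2)\mid Q]}{(2\rho t)^2}\le\left[\max\left\{\frac1{2\rho},\frac{(1+\theta)^2}2\right\}+o(1)\right]R+\frac{CK^4}v.$$

With Eq. (C1), this yields

$$\mathbb E[1_{\rm good}R'\mid Q]\le(1-c)R+CK^4/v.\tag{C3}$$

*c. Iteration.* At the top, $R=0$. By Eq. (C3), the mean of $R$ restricted to the event that all preceding steps were good never exceeds $CK^4/v$. By Eq. (C2), all $L$ steps are good except with probability $CLK^8/\sqrt v=o(1)$.

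In that case $\operatorname{tr}Q_1\ge(v-1)\rho^L$. One of the $2^L$ matrices $M_w$ then has an entry of modulus at least $(\rho/2)^{L/2}/v$. Its rows sum to zero, so Eq. (11) gives $\alpha,a,a'$ with

$$\Pr\{F=\alpha\mid x_w=a\}-\Pr\{F=\alpha\mid x_w=a'\}\ge\frac1v\left(\frac\rho{2v^2}\right)^{L/2}.\tag{C4}$$

In particular, $D=1$.

## Appendix D: Correlation Order with Few Swaps

### 1. The exponent $\gamma$

Cut a viable tree of height $r+r'$ at height $r'$. Every occupied subtree below the cut is viable. The part above remains viable when the reaches on the cut are raised to $1$. Hence $\beta_{r+r'}\ge\beta_r\beta_{r'}$, and Fekete's lemma shows that the limit exists and equals $\sup_rr^{-1}\log_2\beta_r$.

Each $\beta_r$ is nondecreasing in $\delta$. It is also left-continuous, since a negative reach stays negative under a small change of $\delta$. Both properties pass to the supremum.

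Now let $\delta=1/h$, with $\lambda$ as in Eq. (9). We claim that a viable set of height $r$ and root reach $j/h$ has at least $\lambda^{r+j-h}$ elements. The claim holds at a leaf and is preserved at a node with one occupied child. At a node with two, we need

$$\lambda^{j_1}+\lambda^{j_2}\ge\lambda^{1+\min\{h,j_1+j_2\}}.$$

By lowering $j_1$ and $j_2$ we may assume $j_1+j_2\le h$. The inequality becomes $\lambda^{-j_1}+\lambda^{-j_2}\ge\lambda$. Its left side is smallest for the balanced split of $h$, where equality holds. Thus $\beta_r\ge\lambda^{r-h}$.

Conversely, take two viable trees of reach $1$. Extend them by $\lfloor h/2\rfloor$ and $\lceil h/2\rceil$ nodes with one occupied child, and join them. The result is viable and has reach $1$. The minimal sizes $a_r$ of viable sets with root reach $1$ therefore obey $a_r\le a_{r-1-\lfloor h/2\rfloor}+a_{r-1-\lceil h/2\rceil}$. So $\beta_r\le a_r\le C\lambda^r$, which proves Eq. (9).

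### 2. Lower bound on $D$

Assume $\rho\le v^{-\delta+o(1)}$ with $0<\delta\le1$. This includes $k=1$, with $\delta=1$. Fix $r$, and apply Eq. (12) within a window of $r$ consecutive levels, starting from $\mathcal H$ at its bottom.

For an occupied node, let $n$ be the number of coordinates on which its subspace is not identically zero. With two occupied children, $n\le\min\{v,n_1n_2\}$. With one, Eq. (B1) and the exchangeability of the columns of $A_i$ give $\mathbb E[n\mid\text{lower rules}]\le\rho n_1$.

There are finitely many sets of leaves in the window. By Markov's inequality, with probability $1-o(1)$ we have $n\le\rho n_1\ln v$ at every node with one occupied child, for all these sets. Call such a window good. By induction, $n\le v^{\omega+o(1)}$ throughout a good window, so the subspace is zero wherever the reach is negative.

Take $\lfloor L/r\rfloor$ disjoint windows. By Markov's inequality, w.h.p. a fraction $1-o(1)$ of them are good. If $W_S\ne0$, every occupied node at the top of a good window has at least $\beta_r$ occupied descendants at its bottom. Hence $D\ge\beta_r^{(1-o(1))L/r}$. Letting $r$ grow proves the lower bounds in Eqs. (8) and (10).

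### 3. Propagation of dimensions

Let $k=v^{1-\delta+o(1)}$ with $0<\delta<1$, and fix $\zeta>0$. Let $W,W'\subseteq\mathcal H$ be independent of the rule, with dimensions $n,n'$ and orthogonal projectors $Q,Q'$. We show that each of the following holds with probability $1-O(v^{-c})$:

$$\dim A_iW\ge nv^{-\delta-\zeta}\qquad\text{if }nv^{-\delta}\ge v^\zeta,\tag{D1}$$

$$\dim(W*W')\ge v^{-\zeta}\min\{v,nn'\}\qquad\text{if }nn'\ge v^\zeta.\tag{D2}$$

*a. One occupied child.* By regularity and Eq. (B1), with probability $1-O(v^{-c})$,

$$\operatorname{rank}A_i\ge\|A_i\|_F^2/\|A_i\|^2\ge v^{1-\delta-o(1)}.$$

Let $Q_A$ project onto the row space of $A_i$. The eigenvalues of $QQ_AQ$ lie in $[0,1]$, so $\dim A_iW=\operatorname{rank}(QQ_AQ)\ge\langle Q_A,Q\rangle$. Relabel the $i$-th argument of the rule. By Eq. (A5), this inner product has mean $n\operatorname{rank}A_i/(v-1)$ and variance at most its mean. Chebyshev's inequality proves Eq. (D1).

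*b. Two occupied children.* Let $T_\mu(a,b)=1\{g(a,b)=\mu\}$, and let $U$ be the set of symbols for which $T_\mu$ is a permutation matrix. These matrices have disjoint supports, and $|U|\ge v-2k\ge v/2$. The linear functionals $u\otimes u'\mapsto u^\top T_\mu u'$ on $W\otimes W'$ have the Gram matrix

$$G(\mu,\nu)=\operatorname{tr}(QT_\mu Q'T_\nu^\top),\qquad\mu,\nu\in U.$$

Therefore

$$\dim(W*W')\ge\operatorname{rank}G\ge(\operatorname{tr}G)^2/\|G\|_F^2.\tag{D3}$$

Relabeling rows and columns conjugates $Q$ and $Q'$ independently. We may thus apply Eq. (A4), with $\|Q\|_F^2=n$ and $\|Q'\|_F^2=n'$.

The trace of $G$ has mean $|U|nn'/(v-1)\ge nn'/2$. As a bilinear form in $(Q,Q')$ it is block diagonal, with

$$\|B_{jj}\|_F^2=\sum_{\mu,\nu\in U}\chi_j(T_\mu^\top T_\nu),$$

where $\chi_j$ is the character of $V_j$. For $\mu\ne\nu$ the permutation $T_\mu^\top T_\nu$ has no fixed point. Then $\chi_1=-1$, and $\chi_2$ equals the number of 2-cycles, which is at most $v/2$. Hence $\|B_{jj}\|_F^2\le CN_j^2$ for $j=1,2$, and $\operatorname{Var}(\operatorname{tr}G)\le Cnn'$.

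Each diagonal entry of $G$ is a block-diagonal form with orthogonal blocks. Thus

$$\mathbb EG(\mu,\mu)^2\le\frac{(nn')^2}{(v-1)^2}+\frac{nn'}{v-1}.$$

For $\mu\ne\nu$, the form $G(\mu,\nu)$ has operator norm at most $1$. Because $T_\mu$ and $T_\nu$ have disjoint supports and commute with $\Pi$, its value on $\Pi\operatorname{diag}(h)\Pi$ and $\Pi\operatorname{diag}(h')\Pi$ is

$$\sum_{a,b}h_ah'_b\left[T_\mu(a,b)-\tfrac1v\right]\left[T_\nu(a,b)-\tfrac1v\right]=h^\top\left[\frac J{v^2}-\frac{T_\mu+T_\nu}v\right]h'.$$

By Eq. (A2), its restriction to $V_0\oplus V_1$ has norm at most $3/(v-2)$. Every block therefore satisfies

$$\frac{\|B_{jl}\|_F^2}{N_jN_l}\le\frac{\|B_{jl}\|^2}{\max\{N_j,N_l\}}\le\frac C{v^2},$$

which gives $\mathbb EG(\mu,\nu)^2\le Cnn'/v^2$.

Altogether, $\mathbb E\|G\|_F^2\le C(nn')^2/\min\{v,nn'\}$. Chebyshev's inequality for $\operatorname{tr}G$ and Markov's inequality for $\|G\|_F^2$, inserted in Eq. (D3), prove Eq. (D2).

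### 4. Upper bound on $D$

Fix $\varepsilon\in(0,1-\delta)$ and $r$. Take a set of size $\beta_r(\delta+\varepsilon)$ that is viable for $\delta+\varepsilon$. When its reaches are computed with $\delta$, they are all at least $\varepsilon$. Put $\zeta=2^{-r-2}\varepsilon$.

Suppose that all its leaves carry a subspace of dimension at least $v^{1-\zeta}$. By Eqs. (D1) and (D2), an occupied node at height $j\le r$ then has

$$\log_v\dim W\ge\omega-(2^{j+1}-1)\zeta\ge\varepsilon/2.$$

The same induction verifies the hypotheses of both equations.

Next add $t=\lceil\log_{3/2}(2/\varepsilon)\rceil$ levels, each joining two copies of the tree below it. Such a level takes an exponent $z\ge\varepsilon/2$ to at least $\min\{1,2z\}-\zeta\ge\min\{1-\zeta,3z/2\}$. After these $t$ levels the dimension is again at least $v^{1-\zeta}$.

Repeat this block of $r+t$ levels, and join two copies at each leftover level. Identical subtrees carry identical subspaces, so only $O(L)$ applications of Eqs. (D1) and (D2) are needed. In each of them the subspaces depend only on lower rules. Since $Lv^{-c}\to0$, they all succeed w.h.p., and then

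$$D\le2^{r+t}\left[2^t\beta_r(\delta+\varepsilon)\right]^{L/(r+t)}.$$

The number $t$ does not depend on $r$. Letting $r\to\infty$ and then $\varepsilon\to0$ completes the proof of Eq. (8).

### 5. A single swap

Let $k=1$. Choose $u_1\in\mathcal H$ with distinct entries and $z_1=e_1-e_2$. Define

$$u_{\ell+1}=u_\ell*z_\ell,\qquad z_{\ell+1}=A_{\ell,1}u_\ell.$$

These vectors lie in the subspaces of sets whose sizes obey the Fibonacci recursion. The set for $z_{L+1}$ has at most $\varphi^L$ elements, so it suffices to show that $z_{L+1}\ne0$ w.h.p.

Let $p(u)$ be the probability that two independent uniform coordinates of $u$ have the same value. By Eq. (B3),

$$z_{\ell+1}=[u_\ell(a)-u_\ell(a')](e_{\mu'}-e_\mu).$$

This vanishes with conditional probability at most $p(u_\ell)+1/v$.

Suppose that $z_\ell$ is a nonzero multiple of $e_b-e_{b'}$. Let $a_b(\mu)$ be the row in which column $b$ of the unperturbed square carries $\mu$. Except at the two swapped symbols, $u_{\ell+1}(\mu)$ is that same multiple of $u_\ell(a_b(\mu))-u_\ell(a_{b'}(\mu))$.

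For all but $O(v)$ pairs $(\mu,\nu)$, the four rows involved are distinct. After relabeling, they are within total variation distance $C/v$ of four independent uniform rows. For independent values $Y_1,\dots,Y_4$ of $u_\ell$, the Cauchy–Schwarz inequality gives

$$\Pr\{Y_1-Y_2=Y_3-Y_4\}\le\max_y\Pr\{Y_1-Y_3=y\}\le p(u_\ell).$$

Thus the conditional mean of $p(u_{\ell+1})$ is at most $p(u_\ell)+C/v$. By induction, $\mathbb E[p(u_\ell);z_1,\dots,z_\ell\ne0]\le C\ell/v$. The probability that some $z_\ell$ vanishes is at most $CL^2/v=o(1)$. This completes the proof of Eq. (10).

## Appendix E: Learning by Counting in Context

Fix deterministic $n\le d$ and $\eta\in(0,1]$. Say that an instance has an $(n,\eta)$-*signal* if there are a set $S$ of at most $n$ inputs, a class $\alpha$, and two values of $x_S$ for which the conditional probabilities of $\alpha$ differ by at least $\eta$. We construct a learner with

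$$q/\tau^2\le(dv)^{Cn}/\eta^2\tag{E1}$$

that recovers $F$ whenever such a signal exists, outside an event of probability $o(1)$.

### 1. The algorithm

Set $\tau=\eta v^{-8n-1}/(5n)$. Suppose that the level-$\ell$ features can already be computed, up to a relabeling common to all positions. For every set of at most $8n$ level-$\ell$ positions, query the joint probability of each pattern on the set with each class.

Declare two pairs of symbols different if replacing one by the other, at two sibling positions of some pattern, changes some answer by more than $2\tau$. Synonyms are never declared different, because their exact probabilities coincide. We show below that, for non-synonyms, some exact probability changes by at least $5\tau$. The procedure then recovers $g_\ell$ up to relabeling.

After $L$ stages, $v^2$ more queries match the top symbols to the classes. The total number of queries is at most $Lv(1+dv)^{8n}+v^2$, which gives Eq. (E1). By Hoeffding's inequality, a fresh batch of $C\tau^{-2}\ln(qv)$ examples per stage supplies all the answers w.h.p.

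### 2. A signal at every level

A conditional probability given $x_S$ is an average of conditional probabilities given the level-$j$ ancestors of $S$. The latter therefore also vary by at least $\eta$. Changing one ancestor at a time, we find a single change that has an effect of at least $\eta/n$.

Among all classes, all patterns on at most $n$ level-$j$ positions, and all single changes, choose one of largest effect, breaking ties deterministically. This choice depends only on $g_j,\dots,g_L$. It singles out a node and a function $f(\mu)$, the conditional class probability when that node carries $\mu$ and the rest of the pattern is fixed. Cutting the values of $f$ at their largest gap gives a set $U$ with $1\le|U|\le v/2$ and

$$|f(\mu)-f(\nu)|\ge\frac\eta{nv}\qquad\text{for }\mu\in U,\ \nu\notin U.\tag{E2}$$

If the instance has no signal and $f$ is constant, take $U=\{1\}$; Eq. (E2) is used only when there is a signal.

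### 3. Separating non-synonyms

*a. Few rows look alike.* Let $g$ be regular, and group its rows by the pattern $b\mapsto1\{g(a,b)\in U\}$. We claim that each group omits at least $v/(4K)$ rows.

Otherwise, let $R$ be a larger group, and let $B$ be the set of columns in which its pattern equals $1$. By (i), each symbol of $U$ occurs fewer than $v/4$ times outside $R$. It therefore occurs at least $3v/4$ times in $R\times B$, so $|B|\ge3|U|/4$. Moreover,

$$1_U^\top A_21_B\ge|B|(|R|-|U|)\ge|B|v/4.$$

Thus $\|A_2\|\ge(v/4)\sqrt{|B|/|U|}\ge v/5$, contradicting (iii).

*b. Two levels of context suffice.* Let $\ell\le L-2$, take the set $U$ of level $j=\ell+3$, and let $a\ne a'$ be symbols of level $\ell+1$. Assume that $g_{\ell+1}$ and $g_{\ell+2}$ are regular.

By (ii), the pair $\{g_{\ell+1}(a,b),g_{\ell+1}(a',b)\}$ has two distinct elements for at least $v/2$ values of $b$. By (i), each symbol occurs for at most $2K$ values of $b$. We can therefore choose $M=\lfloor v/(16K)\rfloor$ disjoint pairs greedily.

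These pairs and $U$ are independent of $g_{\ell+2}$. Reveal the relabeling of its rows one pair at a time. Each pair lands in two different groups with conditional probability at least $[v/(4K)-2M]/v\ge1/(8K)$. The probability that none does is at most $e^{-cv/K^2}$, which allows a union bound over $\ell,a,a'$.

Hence w.h.p. there are always $b,b'$ such that exactly one of

$$g_{\ell+2}(g_{\ell+1}(a,b),b'),\qquad g_{\ell+2}(g_{\ell+1}(a',b),b')$$

lies in $U$. Expand $b$, $b'$ and the rest of the level-$j$ pattern into level-$\ell$ features. This uses at most $8n$ positions. By Eq. (E2), replacing any pair with parent $a$ by any pair with parent $a'$ changes a joint probability by at least $v^{-8n}\eta/(nv)=5\tau$.

For $\ell=L-1$, property (ii) of $g_L$ gives a context in which the label itself changes. For $\ell=L$ no context is needed. In both cases a joint probability changes by at least $v^{-4}\ge5\tau$.

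### 4. Sample complexity

Equations (C4) and (E1), with $n=1$, give the upper bound in Eq. (3), since $v^2/\rho\ge v$ and $(dv)^C=v^{o(L)}$.

In general, the label is determined by $x_S$ and the roots of the maximal subtrees that avoid $S$. There are at most $|S|L$ such roots, and they are independent and uniform. Conditional class probabilities are therefore multiples of $v^{-|S|L}$. Thus $D\le n$ implies an $(n,v^{-nL})$-signal, and Eq. (E1) gives the upper bound in Eq. (5).

## Appendix F: Lower Bounds on the Cost

### 1. Reduction to overlaps

This step is the standard correlation argument [15], in the averaged form of Ref. [16]. Put $\Lambda_F(x,\alpha)=v1\{F(x)=\alpha\}-1$, and take inner products with $x$ and $\alpha$ independent and uniform. The true mean of a query exceeds its mean under independent labels by $\langle\Lambda_F,\psi\rangle$.

Let $\mathcal G$ be a set of instances of probability at least $3/4$. Suppose that $\mathbb E[1_{\mathcal G}\langle\Lambda_F,\psi\rangle^2]\le\kappa$ for every query $\psi$. Answer every query as though the labels were independent of the inputs. The queries and the output $\hat F$ then do not depend on $F$.

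Within $\mathcal G$, some answer is inadmissible with probability at most $q\kappa/\tau^2$. The accuracy of $\hat F$ is $1/v+\langle\Lambda_F,1\{\hat F(x)=\alpha\}\rangle$, so within $\mathcal G$ it reaches $1/2$ with probability at most $16\kappa$. The success probability is therefore at most $1/4+\kappa(q/\tau^2+16)$, and

$$P_{\rm SQ}\ge\frac1{4\kappa}-16.\tag{F1}$$

Let $F'$ be an independent instance. Bounding the operator norm of $\mathbb E[1_{\mathcal G}\Lambda_F\otimes\Lambda_F]$ by its Frobenius norm, we may take

$$\kappa^2=\mathbb E\left[1\{F,F'\in\mathcal G\}\langle\Lambda_F,\Lambda_{F'}\rangle^2\right].\tag{F2}$$

Run both instances on the same input. Let $p_\ell$ be the joint law of their features at a level-$\ell$ node, and put $\Omega_\ell=vp_\ell-J/v$. Then $\|\Omega_\ell\|\le1$, and

$$|\langle\Lambda_F,\Lambda_{F'}\rangle|=|\operatorname{tr}\Omega_{L+1}|\le v\|\Omega_{L+1}\|.$$

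### 2. The first level decorrelates the instances

Fix regular first rules $g,g'$. Put $E_a(\mu,b)=1\{g(a,b)=\mu\}$, and define $E'_a$ similarly. By (i), these matrices have norm at most $\sqrt K$. After a uniform relabeling $\sigma$ of the rows of $g$,

$$\Omega_2=\frac1v\sum_aE_{\sigma(a)}E_a'^\top-\frac Jv.$$

Its mean is $A_2A_2'^\top/v^2$, whose norm is at most

$$\vartheta:=K^2(1+\rho)/v^2\le2K^2/v.$$

A transposition in $\sigma$ changes $\Omega_2$ by at most $4K/v$ in norm. The martingale that reveals $\sigma(1),\dots,\sigma(v)$ has increments with the same bound. Equation (A1) gives

$$\Pr\{\|\Omega_2\|>v^{-1/4}\}\le2ve^{-c\sqrt v/K^2}\le v^{-v^{1/3}}.\tag{F3}$$

### 3. Large correlation order

Let $\mathcal G$ consist of the instances with regular rules and $D\ge D_-$. For these, the label is independent of any set of fewer than $D_-/2$ level-2 features. A centered function of the label, viewed as a function of the level-2 features, thus has no Efron–Stein component of order below $D_-/2$. By Eq. (A6), $\|\Omega_{L+1}\|\le\|\Omega_2\|^{D_-/2}$. Equations (F2) and (F3) give

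$$\kappa^2\le v^{2-D_-/4}+v^{2-v^{1/3}}.$$

For $D_-\ge16$, Eq. (F1) now gives the lower bound in Eq. (5). For smaller $D_-$ that bound is trivial.

For the scrambled task we use a symmetry argument as in Ref. [17]. Fix an instance with $D\ge D_-$ and a class $\alpha$. The spaces $\mathcal H^{\otimes S}$ are inequivalent, absolutely irreducible representations of the position-wise relabelings, of dimension $(v-1)^{|S|}$. The function $\Lambda_F(\cdot,\alpha)$ has squared norm $v-1$ and only components with $|S|\ge D_-$. By Schur orthogonality, its mean squared overlap with $\psi(\cdot,\alpha)$ after scrambling is at most $(v-1)^{1-D_-}$. Jensen's inequality over $\alpha$ gives the same value for $\kappa$, which proves Eq. (6).

### 4. Above the threshold

Let $\mathcal G$ consist of the instances with regular rules. For $f\in\mathcal H$, the two first-order components of $f\circ g_\ell$ are $A_{\ell,i}^\top f/v$. Each has squared norm at most $\vartheta$ times that of $f$. Equation (A6) yields the following recursion, an analogue of Lemma 1.7 of Ref. [6]:

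$$\|\Omega_{\ell+1}\|\le\|\Omega_\ell\|\left(\|\Omega_\ell\|+2\vartheta\right).$$

If $\|\Omega_2\|\le v^{-1/4}$, each step multiplies the norm by at most $2v^{-1/4}$. Hence $\|\Omega_{11}\|\le2^9v^{-5/2}\le\vartheta$, and every later step multiplies it by at most $3\vartheta$. Therefore

$$\kappa\le v(3\vartheta)^{L-10}+v^{1-v^{1/3}/2}.$$

For $\rho\ge1/2$ we have $3\vartheta\le9K^2\rho/v^2$. In the limit (2), $\kappa\le(\rho/v^2)^{(1-o(1))L}$, and Eq. (F1) completes the proof of Eq. (3).
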